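# Entropic Unbalanced Optimal Transport Satisfies a Prékopa–Leindler Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbalanced optimal transport (OT) decides how much mass to move as well as where to move it. With Kullback–Leibler penalties and entropic regularization, the transported mass determines the loss, and Janati, Muzellec, Peyré and Cuturi computed it in closed form for Gaussian measures. Their formula resembles a Gaussian integral, although it solves a nonlinear variational problem. We show that the resemblance extends to arbitrary densities: the transported mass satisfies the Prékopa–Leindler inequality, jointly in its two inputs. This holds in every dimension and for all regularization parameters, with no log-concavity assumption. The proof rests on a joint displacement convexity theorem for entropic OT. We also determine the equality cases for bounded sub-Gaussian densities, deduce a matrix concavity property of the Gaussian closed form, and prove a dimension-free Talagrand inequality for the marginals of the plan between strongly log-concave measures. Unlike its classical counterpart, the inequality can fail when the quadratic cost is replaced by another convex cost.

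## 1 Introduction

Two modifications of optimal transport are now routine in applications. Entropic regularization makes the problem smooth and solvable by Sinkhorn's algorithm [8]. Relaxing the marginal constraints lets it leave out mass that has no nearby counterpart [15]. Their combination [5, 21] is defined, for finite measures $\alpha,\beta$ on $\mathbb R^d$ and $\sigma,\gamma>0$, by

$$\mathrm{UOT}_\sigma(\alpha,\beta)=\min_{\pi\ge0}\int|x-y|^2\,d\pi+2\sigma^2\,\mathrm{KL}(\pi\|\alpha\otimes\beta)+\gamma\,\mathrm{KL}(\pi_x\|\alpha)+\gamma\,\mathrm{KL}(\pi_y\|\beta),\tag{1}$$

where $\pi_x,\pi_y$ are the marginals of $\pi$. We write $m(\alpha,\beta)$ for the total mass of the minimizer and call it the *transported mass*. Together with the input masses $m_\alpha,m_\beta$, it determines the value of (1).

**Transported mass *vs.* volume.** Set

$$\lambda=\sigma^2+\frac\gamma2,\qquad \tau=\frac{\gamma}{2\lambda},\qquad \theta=1-\tau=\frac{\sigma^2}{\lambda},$$

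and attach to two densities the function

$$G(x,y)=\alpha(x)\,\beta(y)\,e^{-|x-y|^2/2\lambda}.\tag{2}$$

For scaled Gaussians with covariances $\mathbf A,\mathbf B$, the closed form of Janati et al. [12, Theorem 3] can be rewritten as

$$m(\alpha,\beta)^{1+\tau}=\kappa(\mathbf A,\mathbf B)\iint G,\tag{3}$$

where $\kappa$ depends neither on the means nor on the masses (see Section 5). In these variables, a power of the transported mass behaves exactly like an integral. This suggests a question: does the transported mass obey the Brunn–Minkowski principle that governs integrals, when the shapes of both measures vary freely? We prove that it does.

**On the lack of displacement convexity for regularized OT.** The transport proof of the Prékopa–Leindler inequality interpolates between two laws along a curve on which entropy is concave [16]. Problem (1) contains three entropies, those of $\pi$, $\pi_x$ and $\pi_y$. A Wasserstein geodesic between two plans controls only the first. A triangular interpolation controls the first and one of the others. For general costs no interpolation can succeed, as Proposition 2 shows. The proof must therefore use the structure of entropic plans for the quadratic cost.

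**Related work.** The Prékopa–Leindler inequality comes from [14, 20], and its equality cases are due to Dubuc [9]. Extensions such as [6, 7] concern integrals and weighted marginals. On the transport side, the formulas of [12] were recently complemented by solutions of the Gaussian problem without entropic regularization [17, 23].

Inequalities of Prékopa and Brascamp–Lieb type have been used in balanced entropic OT to bound Hessians of potentials [3, 10] and to prove strong concavity of the semi-dual problem [4]. Those results impose convexity assumptions on the marginals or their supports. The closest result to our Theorem 1 is due to Carlier, Chizat and Laborde [2]. They prove that entropic OT is displacement *semi*convex on compact domains, with a constant that depends on the domain and the regularization. We obtain convexity with no error term, after adding the marginal entropies and choosing different curves.

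Our construction borrows three ideas: displacement convexity of entropy from McCann [16], fibrewise transport from Knothe [13], and interpolation relative to a base measure from the generalized geodesics of Ambrosio, Gigli and Savaré [1]. We have not found Theorems 1–3 in the published literature.

**Contributions.**

- Theorem 1 shows that $\mathrm{OT}_\sigma(\mu,\nu)/2\lambda-h(\mu)-h(\nu)$ satisfies a convexity inequality, jointly in $(\mu,\nu)$, along an explicit displacement interpolation whenever $\lambda>\sigma^2$.
- Theorem 2, the main result, is the Prékopa–Leindler inequality for the transported mass of arbitrary integrable densities. Proposition 2 shows that it does not extend to general convex costs.
- Theorem 3 gives a Talagrand inequality for the marginals of the plan between strongly log-concave measures. These marginals need not be log-concave. The Gaussian closed form shows that the numerical factor is optimal.

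**Notations.** Absolutely continuous measures are identified with their densities. For finite measures, $H(\rho\|\eta)=\int\log\frac{d\rho}{d\eta}\,d\rho$, with value $+\infty$ if $\rho\not\ll\eta$, and $\mathrm{KL}(\rho\|\eta)=H(\rho\|\eta)-m_\rho+m_\eta$. Mutual information is denoted by $I$.

$\mathcal P_2$ is the set of probability measures on $\mathbb R^d$ with finite second moment. On it, $h(\mu)=-\int\mu\log\mu\in[-\infty,\infty)$ is the differential entropy, and $\mathcal P_2^h=\{h>-\infty\}$. A random vector used as an argument of a functional of measures stands for its law.

For vectors and random vectors, $x_t=(1-t)x_0+tx_1$ and $\Delta x=x_1-x_0$. We write $\|x\|_{\mathbf A}^2=x^\top\mathbf Ax$. A density $\alpha$ is *sub-Gaussian* if $\int e^{q|x|^2}\alpha<\infty$ for some $q>0$.

## 2 Reminders on Entropy and Optimal Transport

**Entropic OT.** For $\mu,\nu\in\mathcal P_2$, let

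$$\mathrm{OT}_\sigma(\mu,\nu)=\min_{X\sim\mu,\,Y\sim\nu}\ \mathbb E|X-Y|^2+2\sigma^2I(X;Y).$$

The optimal joint law, called the *entropic plan*, is unique. Its density with respect to $\mu\otimes\nu$ has the form

$$\exp\big(f(x)+g(y)+\langle x,y\rangle/\sigma^2\big)\tag{4}$$

for real-valued measurable $f,g$ [18, Theorem 4.2]. Translating $\mu$ and $\nu$ changes the objective by a constant, so it translates the entropic plan.

Expanding the square gives $\mathrm{OT}_\sigma=\mathbb E|X|^2+\mathbb E|Y|^2-2\sigma^2\Gamma$, where

$$\Gamma(\mu,\nu)=\max_{X\sim\mu,\,Y\sim\nu}\ \sigma^{-2}\,\mathbb E\langle X,Y\rangle-I(X;Y)\tag{5}$$

is finite and symmetric.

**Conditional entropy.** For square-integrable $X$, let $h(X|U)$ be the expected entropy of the law of $X$ given $U$. Then $h(X|U)\le h(X)$, and $h(X|U)=h(X)-I(X;U)$ when $h(X)$ is finite.

If $Z$ is a function of $U$, the data processing inequality states that $I(X;Z)\le I(X;U)$. When these quantities are finite, they are equal exactly when the law of $X$ given $U$ depends only on $Z$.

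**Displacement convexity.** If $X_0,X_1$ have laws in $\mathcal P_2^h$ and are coupled optimally for the unregularized quadratic cost, then [16]

$$h(X_t)\ge(1-t)h(X_0)+t\,h(X_1),\qquad t\in[0,1].\tag{6}$$

This is the entropic form of the Prékopa–Leindler inequality: if nonnegative measurable functions satisfy $G_t(z_t)\ge G_0(z_0)^{1-t}G_1(z_1)^t$ for all $z_0,z_1$, then $\int G_t\ge(\int G_0)^{1-t}(\int G_1)^t$.

## 3 Joint Displacement Convexity of Entropy-Regularized OT

We begin with balanced transport. For $\mu,\nu\in\mathcal P_2^h$, define

$$F(\mu,\nu)=\frac1{2\lambda}\mathrm{OT}_\sigma(\mu,\nu)-h(\mu)-h(\nu).$$

**Theorem 1.** *Let $\lambda>\sigma^2>0$ and $\mu_0,\mu_1,\nu_0,\nu_1\in\mathcal P_2^h$. There is a random vector $(X_0,X_1,Y_0,Y_1)$ with $X_i\sim\mu_i$ and $Y_i\sim\nu_i$ such that, for all $t\in[\frac12,1)$, the laws of $X_t$ and $Y_t$ belong to $\mathcal P_2^h$ and*

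$$F(X_t,Y_t)\le(1-t)F(\mu_0,\nu_0)+tF(\mu_1,\nu_1)-\frac{t(1-t)}{2\lambda}\,\mathbb E|\Delta X-\Delta Y|^2.\tag{7}$$

*The inequality is strict unless $\Delta X$ and $\Delta Y$ are both almost surely constant.*

Exchanging the indices $0$ and $1$ gives a coupling that works for $t\in(0,\frac12]$.

**Remark 1.** For $\sigma=0$, inequality (7) is easy. Glue optimal plans along the chain $Y_0-X_0-Y_1-X_1$. Both $X_t$ and $Y_t$ then follow generalized geodesics, along which $h$ is concave [1, Proposition 9.3.9], and their transport cost is at most $\mathbb E|X_t-Y_t|^2$.

Gluing entropic plans in the same way fails. If all four laws are standard Gaussians, the resulting Markov chain has $X_0\ne X_1$ and $Y_0\neq Y_1$. Averaging then lowers both entropies by an amount independent of $\lambda$, which violates (7) for large $\lambda$.

The proof combines a convexity property and a concavity property of $\Gamma$. Both lemmas are proved in the appendix.

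**Convexity along every coupling.** The first property is a form of the familiar semiconcavity of transport costs.

**Lemma 1.** *Let $\mu\in\mathcal P_2$ have a density, and let $(Y_0,Y_1)$ be any square-integrable pair. Then $u\mapsto\Gamma(\mu,Y_u)$ is convex on $[0,1]$. It is strictly convex unless $\Delta Y$ is almost surely constant.*

**Concavity along a conditional coupling.** After adding an entropy, the opposite inequality holds along a well-chosen coupling, up to a cross term.

**Lemma 2.** *Let $\mu_0,\mu_1\in\mathcal P_2^h$, and let $Z_0,Z_1$ be square-integrable $\mathbb R^d$-valued functions of a random vector $U$. One can construct $X_0\sim\mu_0$ and $X_1\sim\mu_1$ jointly with $U$ so that, for all $t\in[0,1]$, $h(X_t)$ is finite and*

$$h(X_t)+\Gamma(X_t,Z_t)+\frac{t(1-t)}{\sigma^2}\mathbb E\langle\Delta X,\Delta Z\rangle\ \ge\ (1-t)\big[h(X_0)+\Gamma(X_0,Z_0)\big]+t\big[h(X_1)+\Gamma(X_1,Z_1)\big].$$

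**Proof of Theorem 1.** We have

$$F(X,Y)=\frac{\mathbb E|X|^2+\mathbb E|Y|^2}{2\lambda}-\theta\,\Gamma(X,Y)-h(X)-h(Y).\tag{8}$$

Lemma 2 controls $\Gamma$ with coefficient $1$, whereas (8) has coefficient $\theta<1$. We will bridge this gap by attaching $X_0$ to the intermediate point $Y_\tau$ instead of $Y_0$. Write $\delta_X=h(X_t)-(1-t)h(X_0)-t\,h(X_1)$, and define $\delta_Y$ in the same way.

*Step 1: coupling $Y_0$ and $Y_1$.* Apply Lemma 2 to $\nu_0,\nu_1$, with $U=Z_0=Z_1$ of law $\mu_0$. It produces a pair $(Y_0,Y_1)$ such that

$$\delta_Y\ge J(t),\qquad\text{where}\quad J(u)=(1-u)\Gamma(\mu_0,Y_0)+u\,\Gamma(\mu_0,Y_1)-\Gamma(\mu_0,Y_u).\tag{9}$$

We keep this pair and discard $U$.

*Step 2: coupling $X_0$ and $X_1$.* Apply Lemma 2 to $\mu_0,\mu_1$, with

$$U=(Y_0,Y_1),\qquad Z_0=Y_\tau,\qquad Z_1=Y_1.$$

This completes the construction, which does not depend on $t$. Here $Z_t=Y_{\theta t+\tau}$ and $\Delta Z=\theta\,\Delta Y$. Put

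$$\Gamma_{s,u}=\Gamma(X_s,Y_u),\qquad q=\frac{t(1-t)}{\lambda}\,\mathbb E\langle\Delta X,\Delta Y\rangle.$$

Since $\theta/\sigma^2=1/\lambda$, the lemma gives

$$\delta_X+\Gamma_{t,\theta t+\tau}+q\ \ge\ (1-t)\Gamma_{0,\tau}+t\,\Gamma_{1,1}.\tag{10}$$

*Step 3: returning to the diagonal.* Let $N(t)=(1-t)\Gamma_{0,1}+t\,\Gamma_{1,1}-\Gamma_{t,1}$. By Lemma 1 in the second variable,

$$\Gamma_{t,\theta t+\tau}\le\theta\,\Gamma_{t,t}+\tau\,\Gamma_{t,1}=\theta\,\Gamma_{t,t}+\tau(1-t)\Gamma_{0,1}+\tau t\,\Gamma_{1,1}-\tau N(t).$$

By the definition of $J$,

$$\Gamma_{0,\tau}=\theta\,\Gamma_{0,0}+\tau\,\Gamma_{0,1}-J(\tau).$$

Insert these two relations into (10). The terms in $\Gamma_{0,1}$ cancel. Adding (9), we obtain

$$\delta_X+\delta_Y+\theta\big[\Gamma_{t,t}-(1-t)\Gamma_{0,0}-t\,\Gamma_{1,1}\big]+q\ \ge\ R,\tag{11}$$

where $R=\tau N(t)+J(t)-(1-t)J(\tau)$.

*Step 4: the sign of $R$.* By Lemma 1 in the first variable, $N(t)\ge0$, with strict inequality unless $\Delta X$ is constant. By the same lemma, $J$ is concave. It vanishes at $0$ and $1$, so $J(\tau)\ge0$, with strict inequality unless $\Delta Y$ is constant. Concavity also gives

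$$J(t)\ge\min\Big(\frac t\tau,\frac{1-t}{1-\tau}\Big)J(\tau).$$

For $t\in[\frac12,1)$ and $\tau\in(0,1)$, the minimum is strictly larger than $1-t$. Thus $R\ge0$, and $R>0$ unless both increments are constant.

Finally, $\mathbb E|X_t|^2=(1-t)\mathbb E|X_0|^2+t\,\mathbb E|X_1|^2-t(1-t)\mathbb E|\Delta X|^2$, and likewise for $Y_t$. Hence (8) and (11) yield

$$F(X_t,Y_t)-(1-t)F(\mu_0,\nu_0)-tF(\mu_1,\nu_1)\le-\frac{t(1-t)}{2\lambda}\mathbb E\big[|\Delta X|^2+|\Delta Y|^2\big]+q-R.$$

The right-hand side equals $-\frac{t(1-t)}{2\lambda}\mathbb E|\Delta X-\Delta Y|^2-R$. ∎

## 4 A Prékopa–Leindler Inequality for Unbalanced OT

From now on $\alpha,\beta$ are nonnegative integrable functions. If either vanishes almost everywhere, then $m(\alpha,\beta)=0$.

**Mass and optimality conditions.** As usual with KL penalties, the mass of the plan can be optimized separately from its shape. For a probability measure $P$ on $\mathbb R^d\times\mathbb R^d$, let

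$$\mathcal F(P)=\frac1{2\lambda}\int|x-y|^2dP+\theta H(P\|\alpha\otimes\beta)+\tau H(P_x\|\alpha)+\tau H(P_y\|\beta),$$

and set $\mathcal E(\alpha,\beta)=\inf_P\mathcal F(P)$. Only absolutely continuous $P$ can give a finite value. Each of the four integrands has an integrable negative part, so for such $P$ they can be merged:

$$\mathcal F(P)=\int\log\frac{P^{\theta}\,(P_x\otimes P_y)^{\tau}}{G}\ dP.\tag{12}$$

The next statement recasts the optimality conditions of [5, 12]. We prove it in the appendix because we make no moment assumption.

**Proposition 1.** *If $m_\alpha,m_\beta>0$, then $\mathcal F$ has a unique minimizer $P$, and the unique solution of (1) is $\pi=mP$ with $m=e^{-\mathcal E/(1+\tau)}$. Moreover, almost everywhere,*

$$G=e^{-\mathcal E}P^{\theta}(P_x\otimes P_y)^\tau=\pi^\theta(\pi_x\otimes\pi_y)^\tau.\tag{13}$$

*The same holds when $|x-y|^2$ is replaced throughout by any continuous nonnegative cost.*

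**The inequality.** The next theorem has the hypothesis of the classical inequality for the functions (2). Its conclusion has the transported mass in place of the integral.

**Theorem 2.** *Let $\sigma,\gamma>0$ and $t\in(0,1)$. For $s\in\{0,t,1\}$, let $\alpha_s,\beta_s:\mathbb R^d\to[0,\infty)$ be integrable, and define $G_s$ by (2). Assume that*

$$G_t(x_t,y_t)\ge G_0(x_0,y_0)^{1-t}\,G_1(x_1,y_1)^t\qquad\text{for all }x_0,x_1,y_0,y_1.\tag{14}$$

*This is the case, in particular, if for all such points*

$$\alpha_t(x_t)\ge\alpha_0(x_0)^{1-t}\alpha_1(x_1)^t\quad\text{and}\quad\beta_t(y_t)\ge\beta_0(y_0)^{1-t}\beta_1(y_1)^t.$$

*Then:*

*(i) The transported masses satisfy*

$$m(\alpha_t,\beta_t)\ \ge\ m(\alpha_0,\beta_0)^{1-t}\;m(\alpha_1,\beta_1)^t.\tag{15}$$

*(ii) Suppose that $\alpha_0,\beta_0,\alpha_1,\beta_1$ are bounded, sub-Gaussian and of positive mass. Equality holds in (15) if and only if there are $a>0$ and $\zeta\in\mathbb R^{2d}$ such that $G_s=a^sG_0(\cdot-s\zeta)$ almost everywhere for $s\in\{t,1\}$.*

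Taking indicator functions, or slices of jointly log-concave functions, gives analogues of the theorems of Brunn–Minkowski and Prékopa.

**Corollary 1.** *(i) Let $K_0,K_1,L_0,L_1\subset\mathbb R^d$ be compact sets, not necessarily convex. With $K_t=(1-t)K_0+tK_1$ and $L_t=(1-t)L_0+tL_1$,*

$$m(\mathbf 1_{K_t},\mathbf 1_{L_t})\ge m(\mathbf 1_{K_0},\mathbf 1_{L_0})^{1-t}\,m(\mathbf 1_{K_1},\mathbf 1_{L_1})^t.$$

*(ii) Let $\alpha_p,\beta_p$ be integrable functions indexed by a parameter $p$ in a convex set. If $(p,x)\mapsto\alpha_p(x)$ and $(p,y)\mapsto\beta_p(y)$ are log-concave, then so is $p\mapsto m(\alpha_p,\beta_p)$.*

**Remark 2.** The classical inequality is a limiting case. For inputs with finite second moments, Jensen's inequality and the product plan give $\mathcal E=-\log(m_\alpha m_\beta)+O(1/\lambda)$. Hence $m(\alpha,\beta)\to\sqrt{m_\alpha m_\beta}$ as $\gamma\to\infty$. With $\beta_s=\alpha_s$, inequality (15) becomes $\int\alpha_t\ge(\int\alpha_0)^{1-t}(\int\alpha_1)^t$.

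**Concentration of the transported measure.** For positive definite $\mathbf A,\mathbf B$, set

$$\mathbf M=\mathbf A+\mathbf B+\lambda\,\mathrm{Id},\qquad \mathbf S=\mathbf A-\mathbf A\mathbf M^{-1}\mathbf A=\big(\mathbf A^{-1}+(\mathbf B+\lambda\,\mathrm{Id})^{-1}\big)^{-1}.$$

The matrix $\mathbf S$ appears in [12] as a factor in the covariance of the first marginal of the Gaussian plan. It controls that marginal for all strongly log-concave inputs.

**Theorem 3.** *Let $\alpha=e^{-V}$ and $\beta=e^{-W}$ have positive mass. Assume that $V-\frac12\|\cdot\|^2_{\mathbf A^{-1}}$ and $W-\frac12\|\cdot\|^2_{\mathbf B^{-1}}$ are convex, with values in $(-\infty,+\infty]$. Let $P_x=\pi_x/m$ be the normalized first marginal of the solution of (1). Then every probability measure $\mu$ satisfies*

$$\inf_{X\sim\mu,\ X'\sim P_x}\mathbb E\|X-X'\|^2_{\mathbf S^{-1}}\ \le\ 2(1+\tau)\,\mathrm{KL}(\mu\|P_x).\tag{16}$$

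*For every $d,\sigma,\gamma$, the factor $1+\tau$ is the smallest one valid for all $\mathbf A,\mathbf B$.*

By the standard consequences of Talagrand's inequality [11, 19], $P_x$ has dimension-free Gaussian concentration. It also satisfies $\mathrm{Var}_{P_x}(f)\le(1+\tau)\int\|\nabla f\|_{\mathbf S}^2\,dP_x$ for smooth compactly supported $f$.

## 5 Examples and Counterexamples

**Joint concavity of the Gaussian closed form.** Let $\alpha=m_\alpha\mathcal N(\mathbf a,\mathbf A)$ and $\beta=m_\beta\mathcal N(\mathbf b,\mathbf B)$. Put $\widetilde{\mathbf A}=\tau(\mathbf A^{-1}+\lambda^{-1}\mathrm{Id})^{-1}$, define $\widetilde{\mathbf B}$ likewise, and let

$$\mathbf C=\Big(\tfrac1\tau\widetilde{\mathbf A}\widetilde{\mathbf B}+\tfrac{\sigma^4}4\mathrm{Id}\Big)^{1/2}-\tfrac{\sigma^2}2\mathrm{Id}.$$

By [12, Theorem 3], $P_x$ is Gaussian with covariance $(\mathrm{Id}+\mathbf C/\lambda)\mathbf S$. Up to a factor depending only on $d,\sigma,\gamma$, the same theorem gives

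$$m^{1+\tau}\propto\frac{m_\alpha m_\beta}{\sqrt{\det\mathbf A\mathbf B}}\cdot\frac{\det\mathbf C\ \det(\widetilde{\mathbf A}\widetilde{\mathbf B})^{\tau/2}}{\det\big(\mathbf C-\frac2\gamma\widetilde{\mathbf A}\widetilde{\mathbf B}\big)^{(1+\tau)/2}}\ e^{-\frac12\|\mathbf a-\mathbf b\|^2_{\mathbf M^{-1}}}.$$

Since $\iint G=m_\alpha m_\beta\,\lambda^{d/2}(\det\mathbf M)^{-1/2}e^{-\frac12\|\mathbf a-\mathbf b\|^2_{\mathbf M^{-1}}}$, this proves (3).

Now take $\alpha=e^{-\frac12x^\top\mathbf A^{-1}x}$ and $\beta=e^{-\frac12y^\top\mathbf B^{-1}y}$, so that the first fraction is constant. The map $(\mathbf A,x)\mapsto x^\top\mathbf A^{-1}x$ is jointly convex, so Corollary 1(ii) applies. Using the identities

$$\widetilde{\mathbf A}\widetilde{\mathbf B}=\tau\mathbf C(\mathbf C+\sigma^2\mathrm{Id}),\qquad \mathbf C-\tfrac2\gamma\widetilde{\mathbf A}\widetilde{\mathbf B}=\tfrac1\lambda\mathbf C\big(\tfrac\gamma2\mathrm{Id}-\mathbf C\big)$$

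to simplify $2(1+\tau)\log m$, we obtain the following.

**Corollary 2.** *The function*

$$(\mathbf A,\mathbf B)\mapsto\log\det\mathbf C+\tau\log\det(\mathbf C+\sigma^2\mathrm{Id})-(1+\tau)\log\det\big(\tfrac\gamma2\mathrm{Id}-\mathbf C\big)$$

*is jointly concave on pairs of positive definite matrices.*

By comparison, the balanced closed form is convex in each covariance separately, but not jointly [12, Proposition 6].

**The marginals need not be log-concave.** Theorem 3 cannot be obtained by showing that $\pi_x$ inherits log-concavity from the inputs. Take $d=1$, let $\beta=\mathcal N(0,b)$, and let $\alpha$ be the restriction of $\beta$ to $[-\delta,\delta]$. Put $k=1/b+1/\lambda$.

By (13), $\pi=e^{xy/\sigma^2-\varphi(x)-\psi(y)}$ on $[-\delta,\delta]\times\mathbb R$ for some $\varphi,\psi$. Let $\Phi(x)=\log\int e^{xy/\sigma^2-\psi(y)}dy$, and define $\Psi$ symmetrically. Then $\pi_x=e^{\Phi-\varphi}$ and $\pi_y=e^{\Psi-\psi}$. Up to additive constants, (13) reads

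$$\varphi=\tfrac k2x^2+\tau\Phi,\qquad\psi=\tfrac k2y^2+\tau\Psi.$$

The function $\sigma^4\Psi''$ is the variance of a law on $[-\delta,\delta]$, so $k\le\psi''\le k+\delta^2/\sigma^4$. The function $\sigma^4\Phi''$ is the conditional variance of $y$, which is at least $1/\sup\psi''$ by the Cramér–Rao inequality. Therefore

$$(\log\pi_x)''=\theta\,\Phi''-k\ \ge\ \frac{\theta}{\sigma^4k+\delta^2}-k.$$

As $b\to\infty$ and $\delta\to0$, the right-hand side tends to $1/\sigma^2-1/\lambda>0$. For large $b$ and small $\delta$, the density $\pi_x$ is thus strictly log-*convex* on its support.

**Other convex costs.** The integral $\iint\alpha(x)\beta(y)e^{-c(x-y)}$ satisfies the Prékopa–Leindler inequality for every convex $c$. The transported mass does not.

**Proposition 2.** *Let $\gamma>2\sigma^2$. There are a convex function $c:\mathbb R^3\to[0,\infty)$, boxes $K,L\subset\mathbb R^3$ and a vector $z$ such that, for the cost $c(x-y)$,*

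$$m(\mathbf 1_K,\mathbf 1_L)<\min\big\{m(\mathbf 1_{K-z},\mathbf 1_L),\ m(\mathbf 1_{K+z},\mathbf 1_L)\big\}.$$

We do not know whether such a cost exists when $\gamma\le2\sigma^2$.

## Broader Impact

This work is theoretical. Its inequalities hold in every dimension and at every regularization strength, so they may be useful for analyzing unbalanced transport on distributions for which no formula is available.

## Appendix

### A.1 Proofs of technical results

**Proof of Lemma 1.** Let $U=(Y_0,Y_1)$, and let $\pi^u$ be the entropic plan between $\mu$ and the law of $Y_u$. Each coupling of $X\sim\mu$ with $U$ that has finite mutual information defines an affine function

$$\ell(u)=\sigma^{-2}\,\mathbb E\langle X,Y_u\rangle-I(X;U).$$

By data processing and (5), $\ell(u)\le\Gamma(\mu,Y_u)$. Equality holds at $u$ exactly when the law of $X$ given $U$ is $\pi^u(\cdot\,|Y_u)$, and such a coupling exists for every $u$. Thus $u\mapsto\Gamma(\mu,Y_u)$ is a maximum of affine functions, hence convex.

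If it is not strictly convex, it is affine on some interval $[u,v]$ with $u<v$. A function $\ell$ that touches it at the midpoint also touches it at $u$ and $v$. Hence $\pi^u(\cdot\,|Y_u)=\pi^v(\cdot\,|Y_v)$ almost surely. Let $f_u,f_v$ be the first potentials in (4). For almost every value of $U$, the function

$$x\mapsto f_v(x)-f_u(x)+\frac{v-u}{\sigma^2}\langle x,\Delta Y\rangle$$

is then $\mu$-almost everywhere constant.

Subtract these functions for two such values of $U$. The difference is a linear form that is $\mu$-almost everywhere constant. It vanishes because $\mu$ has a density. So $\Delta Y$ is almost surely constant. ∎

**Proof of Lemma 2.** For $i=0,1$, let $\pi^i$ be the entropic plan between $\mu_i$ and the law of $Z_i$. Given $U$, draw $(X_0,X_1)$ from a coupling of $\pi^0(\cdot\,|Z_0)$ and $\pi^1(\cdot\,|Z_1)$ that is optimal for the unregularized quadratic cost. These couplings can be chosen measurably [22, Corollary 5.22].

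Then $(X_i,Z_i)\sim\pi^i$ and $I(X_i;U)=I(X_i;Z_i)<\infty$. Consequently

$$h(X_i)+\Gamma(X_i,Z_i)=h(X_i|U)+\sigma^{-2}\,\mathbb E\langle X_i,Z_i\rangle,\qquad i=0,1.\tag{17}$$

In particular, $h(X_i|U)$ is finite, so the conditional laws belong to $\mathcal P_2^h$ almost surely. Applying (6) conditionally on $U$ gives

$$h(X_t|U)\ge(1-t)h(X_0|U)+t\,h(X_1|U).\tag{18}$$

Thus $h(X_t)\ge h(X_t|U)>-\infty$. By (5) and data processing,

$$h(X_t)+\Gamma(X_t,Z_t)\ge h(X_t|U)+\sigma^{-2}\,\mathbb E\langle X_t,Z_t\rangle.\tag{19}$$

The lemma follows from (17)–(19) and the identity

$$\langle X_t,Z_t\rangle=(1-t)\langle X_0,Z_0\rangle+t\langle X_1,Z_1\rangle-t(1-t)\langle\Delta X,\Delta Z\rangle.\qquad∎$$

**Proof of Proposition 1.** Each term of $\mathcal F$ is convex, bounded below and weakly lower semicontinuous. The term $H(\cdot\|\alpha\otimes\beta)$ is strictly convex and has weakly compact sublevel sets. Also, $\mathcal F$ is finite at the normalized restriction of $\alpha\otimes\beta$ to any bounded set of positive measure. So $\mathcal F$ has a unique minimizer $P$.

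For $m>0$ and a probability measure $Q$, the objective of (1) at $mQ$ is

$$2\lambda\big[m\,\mathcal F(Q)+(1+\tau)(m\log m-m)\big]+2\sigma^2m_\alpha m_\beta+\gamma(m_\alpha+m_\beta).$$

It is minimized at $Q=P$ and $m=e^{-\mathcal E/(1+\tau)}$. The bracket is negative there, so the zero plan is not optimal.

Next, $P$ is equivalent to $\alpha\otimes\beta$. Otherwise, let $Q$ be the normalized restriction of $\alpha\otimes\beta$ to a bounded $P$-null set of positive measure. Since $P$ and $Q$ are mutually singular and the other terms are convex,

$$\mathcal F\big((1-\varepsilon)P+\varepsilon Q\big)\le(1-\varepsilon)\mathcal F(P)+\varepsilon\mathcal F(Q)+\theta\,\varepsilon\log\varepsilon.$$

For small $\varepsilon$ this contradicts minimality.

Finally, let $\Lambda\in L^1(P)$ be the integrand in (12). For bounded $\phi$ with $\int\phi\,dP=0$, expanding each term gives

$$\mathcal F((1+\varepsilon\phi)P)=\mathcal F(P)+\varepsilon\int\phi\,\Lambda\,dP+O(\varepsilon^2).$$

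Hence $\Lambda$ is $P$-almost everywhere constant, and its value is $\mathcal E$. This proves (13) on $\{G>0\}$. Elsewhere both sides vanish almost everywhere. Only continuity and nonnegativity of the cost were used. ∎

**Proof of Proposition 2.** The hypothesis means that $\tau>\frac12$. Let $g$ be the standard Gaussian law conditioned on $[-r,r]$, with $r$ so large that its variance $v$ satisfies $2\tau v>1$. The function

$$w(x,y,s)=\frac{(x+y)^2}{4(1-s)}+\frac{(x-y)^2}{4(1+s)}=\frac{x^2+y^2+2sxy}{2(1-s^2)}$$

is jointly convex on $\mathbb R^2\times(-1,1)$.

Let $e(s)$ be the value of $\mathcal E$ for two copies of the uniform law on $[-r,r]$ and the cost $2\lambda\,w(\cdot,\cdot,s)$. At $s=0$, the functional equals

$$\theta H(P\|P_x\otimes P_y)+H(P_x\|g)+H(P_y\|g)+\text{const},$$

so its minimizer is $g\otimes g$.

For small $s$, use the competitor $(1-2sxy)\,g\otimes g$. Both its marginals are $g$, its mutual information is $2s^2v^2+O(|s|^3)$, and the mean of $xy$ under it is $-2sv^2$. Therefore

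$$e(s)-e(0)\le\frac{v-2s^2v^2}{1-s^2}-v+2\theta s^2v^2+O(|s|^3)=s^2v(1-2\tau v)+O(|s|^3).$$

Fix $s_0\in(0,\frac14)$ with $e(\pm s_0)<e(0)$.

Let $c$ be the supremum of the tangent planes of $2\lambda w$ at points of the box $[-r-1,r+1]^2\times[-\frac12,\frac12]$. It is finite, convex, and equal to $2\lambda w$ on that box. It is nonnegative because the tangent plane at the origin is zero. Take

$$K=[-r,r]\times[-\delta,\delta]^2,\qquad L=[-\delta,\delta]\times[-r,r]\times[-\delta,\delta],\qquad z=(0,0,s_0).$$

For $x\in K+(0,0,s)$, $y\in L$ and $|s|\le s_0$, we have uniformly

$$c(x-y)=2\lambda\,w(x^{(1)},-y^{(2)},s)+O(\delta),$$

where superscripts denote coordinates.

For the uniform laws on these boxes and the cost without the error term, the value of $\mathcal E$ is exactly $e(s)$. Indeed, projecting a plan onto $(x^{(1)},-y^{(2)})$ does not increase any relative entropy, and adjoining independent uniform coordinates preserves all three. For the cost $c$, the value is thus $e(s)+O(\delta)$.

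Replacing uniform laws by indicators shifts $\mathcal E$ by a constant independent of $s$. For small $\delta$, the claim now follows from Proposition 1. ∎

### A.2 Proof of Theorem 2

The separate conditions on $\alpha_s$ and $\beta_s$ imply (14) because $|x-y|^2$ is convex. We may assume that the four endpoint masses are positive, since (15) is trivial otherwise. The middle masses are then positive by the classical inequality. By symmetry we may also assume $t\ge\frac12$.

Write $\mathcal E_s=\mathcal E(\alpha_s,\beta_s)$, and let $P^s$ be the corresponding minimizer. By Proposition 1, inequality (15) is equivalent to $\mathcal E_t\le(1-t)\mathcal E_0+t\,\mathcal E_1$.

**Reduction to the marginals.** For any inputs $\alpha,\beta$, the chain rule gives

$$\mathcal F(Q)=\frac1{2\lambda}\Big[\int|x-y|^2dQ+2\sigma^2H(Q\|Q_x\otimes Q_y)\Big]+H(Q_x\|\alpha)+H(Q_y\|\beta).$$

Among plans with given marginals in $\mathcal P_2$, this is uniquely minimized by the entropic plan, provided the last two terms are finite.

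If $X\sim\mu\in\mathcal P_2^h$, then $\mathbb E\log^+\alpha(X)\le m_\alpha+\int\mu|\log\mu|<\infty$. Hence $H(\mu\|\alpha)=-h(\mu)-\mathbb E\log\alpha(X)$ in $(-\infty,+\infty]$. For any pair $(X,Y)$ with marginal laws in $\mathcal P_2^h$, it follows that

$$\begin{aligned}\mathcal E(\alpha,\beta)&\le F(X,Y)-\mathbb E\log\alpha(X)-\mathbb E\log\beta(Y)\\&=F(X,Y)-\frac{\mathbb E|X-Y|^2}{2\lambda}-\mathbb E\log G(X,Y).\end{aligned}\tag{20}$$

The right-hand side depends only on the two marginal laws. Equality holds exactly when these are $P_x$ and $P_y$, and in that case $P$ is their entropic plan.

We also use the following fact: if $\alpha$ is bounded and sub-Gaussian and $H(\mu\|\alpha)<\infty$, then $\mu\in\mathcal P_2^h$ and $\log\alpha\in L^1(\mu)$. Indeed,

$$q\int|x|^2d\mu\le H(\mu\|\alpha)+\log\int e^{q|x|^2}\alpha,\qquad -h(\mu)\le H(\mu\|\alpha)+\log\sup\alpha,$$

and $\log\alpha=\log\mu-\log(\mu/\alpha)$ holds $\mu$-almost everywhere.

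**Bounded sub-Gaussian endpoints.** By this fact, the marginals of $P^0$ and $P^1$ belong to $\mathcal P_2^h$. Apply Theorem 1 to them, and put

$$D(s)=F(X_s,Y_s)-\frac{\mathbb E|X_s-Y_s|^2}{2\lambda}.$$

Inequality (7) says precisely that $D(t)\le(1-t)D(0)+tD(1)$. Using (20) at $t$, then (14), then the equality case of (20) at $0$ and $1$, we obtain

$$\begin{aligned}\mathcal E_t&\le D(t)-\mathbb E\log G_t(X_t,Y_t)\\&\le(1-t)\big[D(0)-\mathbb E\log G_0(X_0,Y_0)\big]+t\big[D(1)-\mathbb E\log G_1(X_1,Y_1)\big]\\&=(1-t)\mathcal E_0+t\,\mathcal E_1.\end{aligned}\tag{21}$$

**General endpoints.** Let $(\alpha,\beta)$ be one of the two endpoint pairs, with minimizer $P$. Set

$$E_n=\{|x|\le n,\ \alpha(x)\le n\},\qquad E_n'=\{|y|\le n,\ \beta(y)\le n\}.$$

Replacing both endpoint pairs by their truncations $(\alpha\mathbf 1_{E_n},\beta\mathbf 1_{E_n'})$ preserves (14), so (21) applies to them. It remains to show that

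$$\limsup_n\mathcal E(\alpha\mathbf 1_{E_n},\beta\mathbf 1_{E'_n})\le\mathcal E(\alpha,\beta).$$

Use as a competitor the law $P$ conditioned on $E_n\times E_n'$. Its density with respect to $\alpha\otimes\beta$, and those of its marginals with respect to $\alpha$ and $\beta$, converge almost everywhere to the corresponding densities of $P$. For large $n$ they are at most twice their limits. Since $\mathcal F(P)<\infty$ and the reference measures are finite, dominated convergence applies to all four terms of $\mathcal F$. This proves (i).

**Equality.** Suppose that equality holds in (21). Then it holds in (7), so $\zeta=(\Delta X,\Delta Y)$ is a constant vector by Theorem 1. Equality also holds in (20) at $t$. Thus, for each $s\in\{0,t,1\}$, $P^s$ is the entropic plan between the laws of $X_s$ and $Y_s$.

It follows that $P^s=P^0(\cdot-s\zeta)$, and (13) gives

$$G_s=e^{\mathcal E_0-\mathcal E_s}\,G_0(\cdot-s\zeta)\quad\text{almost everywhere}.$$

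This is the stated form, with $a=e^{\mathcal E_0-\mathcal E_1}$.

Conversely, (12) shows that $\mathcal E$ is unchanged when $G$ is translated, and is shifted by $-\log a$ when $G$ is multiplied by $a$. The stated form therefore gives $\mathcal E_s=\mathcal E_0-s\log a$, and equality holds in (15). ∎

### A.3 Proof of Theorem 3

We follow the classical route from displacement convexity to Talagrand's inequality [19]. The inputs are bounded and sub-Gaussian, so $P_x,P_y\in\mathcal P_2^h$. We may assume that $\mathrm{KL}(\mu\|P_x)<\infty$.

**A competitor with first marginal $\mu$.** Suppose first that $\rho=d\mu/dP_x$ is bounded. Let $Q=\rho(x)P$ and $\nu=Q_y$. Inserting (13) into (12) gives

$$\mathcal F(Q)-\mathcal E=\theta H(Q\|P)+\tau H(\mu\|P_x)+\tau H(\nu\|P_y)\le(1+\tau)\,\mathrm{KL}(\mu\|P_x).\tag{22}$$

Here we used $H(Q\|P)=H(\mu\|P_x)$ and data processing. In particular $\mathcal F(Q)$ is finite, so $\mu,\nu\in\mathcal P_2^h$.

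**Interpolating towards the optimum.** Apply Theorem 1 with $(\mu_0,\nu_0)=(\mu,\nu)$ and $(\mu_1,\nu_1)=(P_x,P_y)$. Put

$$T(s)=F(X_s,Y_s)+\mathbb EV(X_s)+\mathbb EW(Y_s).$$

The reduction in A.2 gives $T(0)\le\mathcal F(Q)$ and $T(t)\ge\mathcal E=T(1)$. By (7) and the strong convexity of $V$ and $W$, for all $t\in[\frac12,1)$,

$$\mathcal E\le(1-t)\mathcal F(Q)+t\,\mathcal E-\frac{t(1-t)}2\,\mathbb E\Big[\|\Delta X\|^2_{\mathbf A^{-1}}+\|\Delta Y\|^2_{\mathbf B^{-1}}+\frac{|\Delta X-\Delta Y|^2}\lambda\Big].$$

The minimum of the bracket over $\Delta Y$ is $\|\Delta X\|^2_{\mathbf S^{-1}}$. Subtracting $\mathcal E$, dividing by $1-t$ and letting $t\to1$ yields

$$\tfrac12\,\mathbb E\|\Delta X\|^2_{\mathbf S^{-1}}\le\mathcal F(Q)-\mathcal E.$$

Together with (22), this proves (16) for bounded $\rho$.

In general, apply the result to the normalized truncations $\min(\rho,n)P_x$. They converge to $\mu$ in total variation, and their relative entropies converge to $\mathrm{KL}(\mu\|P_x)$. Since the transport cost is weakly lower semicontinuous, (16) passes to the limit.

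**Optimality of the factor.** Take $\alpha=\beta=\mathcal N(0,b\,\mathrm{Id})$. By the closed form recalled in Section 5, $\mathbf C=c_b\,\mathrm{Id}$ for a scalar $c_b$, and $P_x$ is Gaussian with covariance $(1+c_b/\lambda)\mathbf S$. Testing (16) on a translate of $P_x$ shows that the factor must be at least $1+c_b/\lambda$. As $b\to\infty$,

$$c_b\to\sqrt{\tau\lambda^2+\sigma^4/4}-\sigma^2/2=\tau\lambda,$$

so this lower bound tends to $1+\tau$. ∎
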